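\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[title]{appendix}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\WD}{WD}
\newcommand{\R}{\mathbb R}
\newcommand{\hP}{\hat P}
\newcommand{\E}{\mathbb E_{\hat P}}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\eps}{\varepsilon}

\title{Distributionally robust tail bounds with fixed margins:\\ which risks can be extreme together}
\author{Claude}
\date{Autonomous unpublished manuscript}

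\begin{document}
\maketitle

\begin{abstract}
We study worst-case probabilities of rare events for $d$ risks whose margins are known and whose copula lies in an $f$-divergence ball. We assume that the reference copula has a positive, continuous and mildly regular density, and that $f$ is superlinear, finite at zero and regularly varying of index $\alpha$. Uniformly over all rare events, the robust bound is asymptotically unchanged if the margins are only bounded from above, and an explicit covering formula gives it up to a factor $d+1$. If the reference has finite tail orders $\kappa_I$ and $\alpha$ avoids finitely many critical values, we determine all tail dependence structures in the ball. A group $I$ of risks can be extreme together if and only if $\kappa_I<\alpha/(\alpha-1)$, and neither the radius nor any other feature of the reference matters. Under the same conditions we obtain exact worst-case asymptotics for sums, with a common regularly varying margin or with margins in Wasserstein balls. As $\alpha$ decreases, the bounds move in finitely many steps from the single big jump formula to the bound under unrestricted dependence.

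\noindent\textbf{Key Words.} tail dependence, model misspecification, distributional robustness, $f$-divergence, Wasserstein distance, risk aggregation
\end{abstract}

\section{Introduction}

A model for several risks consists of their marginal distributions and a copula. The copula is usually the less reliable part, and it decides whether large losses arrive one at a time or together. A distributionally robust analysis protects against a wrong copula by maximizing the probability of interest over a neighborhood of a reference model $\hP$. To choose this neighborhood, one has to know which joint extremes it allows.

For a single risk, the effect of this choice is well understood. \cite{BHM} show that a R\'enyi ball of order $\alpha$ multiplies the tail index by $(\alpha-1)/\alpha$. \cite{BAE} find that a ball of radius $\delta$ in a superlinear $f$-divergence raises a small tail probability $p$ to approximately
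\begin{equation}\label{eq:psi}
\Psi(p)=p\,f^{\leftarrow}(\delta/p),
\end{equation}
and that a Wasserstein ball with power of distortion $s$ below the tail index has worst-case tail $\delta x^{-s}$. \cite{Deo} treats tail risk measures and designs divergence balls that preserve their growth rate. His results extend to functions of several risks, because the image of a divergence ball under a loss function is again a divergence ball. This reduction to one dimension fails once the margins are prescribed.

With prescribed margins and unrestricted dependence, there is a general duality theory \citep{Kellerer}, and sharp bounds for sums are known \citep{EP,WPY,PR}. These bounds make no use of a reference model. Problems that combine prescribed margins with closeness to a reference have been studied through duality and numerical methods \citep{GK,GY,EKP}. \cite{DNS} show that arbitrarily weak dependence, as measured by correlation-type statistics, is compatible with comonotone tails; see also \cite{DNV} on hidden dependence. \cite{EI} place the ball directly around the limiting spectral distribution. To our knowledge, it has remained open what a divergence ball around the joint distribution itself implies for joint extremes when the margins are fixed.

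This paper addresses that question. The function $f$ is superlinear, finite at zero and regularly varying of index $\alpha\ge1$, which covers the Kullback--Leibler, Hellinger and R\'enyi balls. The reference has a positive continuous density subject to a regularity condition, which the nonsingular Gaussian and Student copulas satisfy. We obtain the following results.

\begin{enumerate}[(a)]
\item Theorem~\ref{thm:all} applies to all rare events at once. It reduces the robust bound, up to a factor $1+o(1)$, to a problem on the event alone. Up to a factor $d+1$, the bound is obtained by covering part of the event with marginal events and applying \eqref{eq:psi} to the rest. The main step is to show that a small piece of a copula can be completed to a whole copula at almost no cost in divergence.
\item Theorem~\ref{thm:faces} classifies the tail dependence structures in the ball, provided that the reference has finite tail orders $\kappa_I$ and none of them equals $\alpha/(\alpha-1)$. A multivariate extreme value distribution attracts some member of the ball if and only if its exponent measure charges only groups $I$ with $\kappa_I<\alpha/(\alpha-1)$. We also resolve the excluded values of $\alpha$ for Hellinger balls around independence, where the radius does enter the limit.
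\item Under the conditions in (b), we find the exact worst-case tail of a sum. For example, take an independent reference with common marginal tail $\overline F$, regularly varying of index $-\beta$. Then at most $J=\min\{d,\lfloor\alpha/(\alpha-1)\rfloor\}$ risks are large at once, and the bound is asymptotic to $d\,c_J(\beta)\overline F(x)$ with an explicit constant. If the margins instead range over Wasserstein balls of radius $\delta_0$ and power $s\in(1,\beta)$, it is asymptotic to $dJ^{s-1}\delta_0x^{-s}$.
\end{enumerate}

Section~\ref{sec:back} recalls the required notions from multivariate extremes. Section~\ref{sec:main} formulates the problem, treats the Wasserstein distance for comparison, and then proves the main results. Section~\ref{sec:num} evaluates the bounds for a Gaussian reference. Two proofs are completed in the Appendix.

\section{Background on multivariate extreme value theory}\label{sec:back}

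Let $d\ge2$ and let $\|\cdot\|$ be the maximum norm. We write $\mathcal R_a$ for the functions that are regularly varying at infinity with index $a$. Let $\Lambda$ denote both the Laplace distribution, with density $\ell(x)=e^{-|x|}/2$, and its distribution function. We identify copulas with the elements of
\[
\Pi=\{\text{probability measures on $\R^d$ all of whose margins equal $\Lambda$}\}.
\]
If $Z$ is the coordinate vector on $\R^d$, then nonnegative risks with distribution functions $F_1,\dots,F_d$, and their standardized versions, are given by
\[
X_i=F_i^{\leftarrow}(\Lambda(Z_i)),\qquad Y_i=2e^{Z_i}.
\]
Under every $P\in\Pi$ we have $P(Y_i>y)=1/y$ for $y\ge2$.

Let $\cN$ be the set of measures $\nu$ on $E=[0,\infty)^d\setminus\{0\}$ with $\nu(y_i>r)=1/r$ for all $i$ and $r>0$. Convergence of measures on $E$ means vague convergence on $[0,\infty]^d\setminus\{0\}$. Two facts follow directly from the marginal constraints. First, if $P_n\in\Pi$ and $t_n\to\infty$, then the measures $t_nP_n(Y/t_n\in\cdot)$ are relatively compact and all their limit points lie in $\cN$. Second, if $\nu\le\nu'$ and both lie in $\cN$, then $\nu=\nu'$.

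The set $\cN$ is invariant under $\nu\mapsto\nu^t:=t^{-1}\nu(\cdot/t)$ for $t>0$. An \emph{exponent measure} is an element of $\cN$ with $\nu^t=\nu$ for all $t$. The law of $Y$ under $P$ is in the maximum domain of attraction of the extreme value distribution with exponent measure $\nu$ if and only if $tP(Y/t\in\cdot)\to\nu$ \citep{Resnick}.

For a nonempty $I\subseteq\{1,\dots,d\}$, the face $E_I$ consists of the $y\in E$ whose positive coordinates are exactly those in $I$. Mass on $E_I$ means that the risks in $I$ are extreme together. For a family $\cI$ of such sets, $\cN(\cI)$ denotes the elements of $\cN$ that are concentrated on $\bigcup_{I\in\cI}E_I$.

Suppose that $\hP\in\Pi$ has a positive continuous density $h=e^{-H}$. It has a \emph{gauge function} $g$ if $H(\tau z)/\tau\to g(z)$ locally uniformly on $\R^d$ as $\tau\to\infty$, with $g$ finite and continuous; see \cite{NW}.

\begin{definition}
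The \emph{tail order} of the group $I$ is the limit, if it exists,
\[
\kappa_I=\lim_{n\to\infty}n^{-1}\min\{H(z):\ z_i=n\text{ for }i\in I,\ \|z\|\le n\}.
\]
\end{definition}

The tail order is nondecreasing in $I$. If there is a gauge function, then all tail orders exist and
\[
\kappa_I=\min\{g(z):\ z_i=1\text{ for }i\in I,\ \|z\|\le1\}<\infty.
\]
Their reciprocals are close relatives of the coefficients of \cite{LT} and \cite{SWT}.

\begin{example}\label{ex:gauge}
The following gauge functions are read off from the densities.
\begin{enumerate}[(i)]
\item Under independence, $g(z)=\sum_i|z_i|$ and $\kappa_I=|I|$.
\item A Gaussian copula with nonsingular correlation matrix $\Sigma$ has $g(z)=u^\top\Sigma^{-1}u$, where $u_i=\operatorname{sign}(z_i)|z_i|^{1/2}$. If all correlations equal $\rho\in[0,1)$, then $\kappa_I=|I|/\{1+(|I|-1)\rho\}$.
\item A nonsingular Student copula with $k$ degrees of freedom has $g(z)=(1+d/k)\|z\|-\sum_i|z_i|/k$, and $\kappa_I=1$ for all $I$.
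\end{enumerate}
\end{example}

\section{Distributionally robust tail bounds with fixed margins}\label{sec:main}

\subsection{Problem formulation}

Fix a reference $\hP\in\Pi$, a discrepancy $\mathcal D$ and a radius $\delta\in(0,\infty)$. The ambiguity set and the robust bound for a Borel set $A\subseteq\R^d$ are
\begin{equation}\tag{P}\label{eq:P}
\mathcal C_{\mathcal D}(\delta)=\{P\in\Pi:\ \mathcal D(P,\hP)\le\delta\},\qquad
P^*_{\mathcal D}(A)=\sup\{P(A):\ P\in\mathcal C_{\mathcal D}(\delta)\}.
\end{equation}
For a measure $\mu$ on $\R^d$ with absolutely continuous margins, $|\mu|$ is its total mass and $\mu_i$ is its $i$th marginal density. Inequalities between densities hold almost everywhere, and those between vectors hold componentwise.

\subsection{Robust tail bounds for Wasserstein distances}

Let $\WD$ be the Wasserstein distance of order one for the cost $\sum_i|X_i(z)^s-X_i(z')^s|$, with $s\ge1$. This is a multivariate form of the distance used by \cite{BAE}. The next result is a version of the phenomenon described by \cite{DNS}, and we include it as a benchmark.

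\begin{proposition}\label{prop:W}
Suppose that $\E[X_i^s]<\infty$ for all $i$. There exists $v_0>0$ such that $P^*_{\WD}(A)=\sup_{P\in\Pi}P(A)$ whenever the right-hand side is at most $v_0$.
\end{proposition}

\begin{proof}
Let $\mu$ be the restriction to $A$ of an element of $\Pi$, and put
\begin{equation}\label{eq:G}
G_\mu(z)=\prod_{i=1}^d\Big(1-\frac{\mu_i(z_i)}{\ell(z_i)}\Big).
\end{equation}
Then $(G_\mu\hP)_i\le\ell-\mu_i$ and $\E[1-G_\mu]\le d|\mu|$. Add to $\mu+G_\mu\hP$ any coupling of the missing margins. This gives $P\in\Pi$ with $P\ge\mu$. The measures $P-G_\mu\hP$ and $(1-G_\mu)\hP$ have the same margins. Leaving $G_\mu\hP$ in place therefore shows that $\WD(P,\hP)\le2\sum_i\E[X_i^s(1-G_\mu)]$. By integrability, this is at most $\delta$ when $|\mu|$ is small enough.
\end{proof}

For sufficiently rare events, such a ball thus retains no information on the reference copula.

\subsection{Robust tail bounds for $f$-divergence}

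We now take $\mathcal D(P,\hP)=D_f(P\Vert\hP)=\E[f(dP/d\hP)]$, with value $\infty$ unless $P\ll\hP$. We write $\mathcal C_f(\delta)$ and $P_f^*$ in \eqref{eq:P}. The following two assumptions are in force for the rest of the paper.

\begin{assumption}\label{a:f}
The function $f:[0,\infty)\to[0,\infty)$ is continuous and convex, with $f(1)=0$ and $f>0$ on $(1,\infty)$. Moreover, $f(y)/y\to\infty$ as $y\to\infty$, and $f\in\mathcal R_\alpha$ for some $\alpha\ge1$.
\end{assumption}

\begin{assumption}\label{a:h}
The reference $\hP$ has a positive continuous density $h=e^{-H}$, and for every $K>0$,
\[
\sup_{\|v\|\le K}|H(z+v)-H(z)|=o\big(\|z\|+|H(z)|\big),\qquad\|z\|\to\infty.
\]
\end{assumption}

After subtracting the tangent at $1$, which does not change $D_f$, Assumption~\ref{a:f} holds for the Kullback--Leibler function $y\log y$ and for the Hellinger functions $(y^\alpha-1)/(\alpha-1)$ with $\alpha>1$. R\'enyi balls of order $\alpha>1$ are Hellinger balls with another radius. Assumption~\ref{a:h} holds whenever there is a gauge function, by its uniform continuity on compact sets.

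Put $\gamma=(\alpha-1)/\alpha$ and $f_+(y)=f(\max\{y,1\})$. The function $f_+$ is convex and nondecreasing, and $f_+(y)\le C_qy^q$ for every $q>\alpha$. Define $\Psi$ by \eqref{eq:psi}, where $f^\leftarrow$ is the inverse of $f$ on $[1,\infty)$, and set $\Psi(0)=0$. Since $f^\leftarrow$ is concave and positive, $\Psi$ is nondecreasing. Also, $\Psi(p)=p^{\gamma+o(1)}$ as $p\to0$.

Raising the probability of a rare event disturbs the margins, which then have to be restored. The arbitrary coupling used in Proposition~\ref{prop:W} may have infinite divergence. We first locate regions where mass can be placed cheaply and where one coordinate is more extreme than all the others.

\begin{lemma}\label{lem:cubes}
There are nondecreasing integers $k_n\to\infty$ with $k_n=o(n)$, and numbers $\eps_n\to0$, such that
\begin{equation}\label{eq:shift}
|H(z')-H(z)|\le\eps_n\big(n+|H(z)|\big)\quad\text{if }n\le\|z\|\le2n\text{ and }\|z'-z\|\le2k_n.
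\end{equation}
For each $i$, each sign $\sigma$ and all large $n$, there is a unit cube $Q^\sigma_{i,n}$ whose $i$th side is $\sigma[n,n+1)$, whose other sides lie in $[-n+k_n,n-k_n]$, and on which $H\le(1+o(1))n$.
\end{lemma}

\begin{proof}
The first claim follows from Assumption~\ref{a:h} by letting $k_n$ grow slowly enough. The event $\{Z_i\in\sigma[n,n+1)\}$ has probability $(1-e^{-1})e^{-n}/2$, whereas $\hP(\|Z\|>n+k_n/2)\le de^{-n-k_n/2}=o(e^{-n})$. Hence, for large $n$, the box $\{z_i\in\sigma[n,n+1),\ \|z\|\le n+k_n/2\}$ has probability at least $e^{-n}/4$ and volume at most $(4n)^{d-1}$. It contains a point $z$ with $H(z)\le n+O(\log n)$. Some cube of the required form lies within distance $2k_n$ of $z$, and \eqref{eq:shift} applies to it.
\end{proof}

The next lemma is the key step.

\begin{lemma}\label{lem:complete}
For every $\eps\in(0,1/2]$ there exist $v_0>0$ and a function $\omega:\R\to(0,\eps]$, tending to zero at $\pm\infty$, with the following property. If $\mu=L\hP$ is a nonnegative measure with
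\begin{equation}\label{eq:cond}
\mu_i\le(1-\omega)\ell\quad\text{for all }i,\qquad\E\Big[f_+\Big(\frac{L}{1-\eps}\Big)\Big]\le\delta,
\end{equation}
and $|\mu|\le v_0$, then some $P\in\mathcal C_f(\delta)$ satisfies $P\ge\mu$.
\end{lemma}

\begin{proof}
\emph{Step 1: densities with prescribed margins.} For a large integer $R$, let $Q_i$ be the union of the cubes $Q^\sigma_{i,n}$ over both signs and all $n\ge R$. For a vector $b=(b_1,\dots,b_d)$ of integrable functions on $\R$, let $(Tb)_j$ be the $j$th marginal density of $\sum_{i\ne j}b_i(z_i)\one_{Q_i}(z)$. This defines a positive linear operator $T$. The $j$th marginal density of the omitted term $b_j(z_j)\one_{Q_j}(z)$ is $b_j(x)\one_{\{|x|\ge R\}}$.

Put $r(x)=\max\{R,\lfloor|x|\rfloor\}$ and $\omega(x)=\exp(-k_{r(x)}/2)$. A cube $Q^\sigma_{i,n}$ contributes to $(Tb)_j(x)$ only if $n-k_n\ge|x|$, which forces $n\ge|x|+k_{r(x)}$. Writing $\ell$ also for the vector $(\ell,\dots,\ell)$, we obtain
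\begin{equation}\label{eq:T}
T\ell\le2d\,\omega^2\ell,\qquad|Tb|\le\sum_i\|b_i\|_{L^1}.
\end{equation}
Fix $R$ so large that $\omega\le\min\{\eps,1/(8d)\}$. Then $T\ell\le\omega\ell/4$.

Let $a=(a_1,\dots,a_d)$ satisfy $0\le a\le\ell$ and $Ta\le a$, and suppose that all $a_i$ have the same integral $\bar a$. The series
\[
b=\sum_{k\ge0}(-T)^ka=\sum_{k\ge0}T^{2k}(a-Ta)
\]
converges, and it satisfies $b+Tb=a$ and $0\le b\le a$. Integrating the $j$th equation shows that
\[
c:=\int_{-R}^Rb_j=\bar a-\sum_i\int_{|x|\ge R}b_i
\]
does not depend on $j$. If $c>0$, the nonnegative function
\[
p_a(z)=\sum_ib_i(z_i)\one_{Q_i}(z)+c^{1-d}\prod_ib_i(z_i)\one_{\{|z_i|<R\}}
\]
therefore has marginal densities $a_1,\dots,a_d$. Moreover,
\begin{equation}\label{eq:W}
p_a/h\le c^{1-d}W,\qquad W(z)=\frac{\one_{[-R,R]^d}(z)+\sum_i\ell(z_i)\one_{Q_i}(z)}{h(z)}.
\end{equation}
The function $W$ has moments of all orders under $\hP$. Indeed, $h$ is bounded below on $[-R,R]^d$, and for $q\ge1$ the integral of $\ell(z_i)^qh^{1-q}$ over $Q^\sigma_{i,n}$ is at most $e^{-n+o(n)}$ by Lemma~\ref{lem:cubes}.

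The construction applies to $a=\ell$, whose solution satisfies $b^\ell=\ell-Tb^\ell\ge3\ell/4$. Put $w=p_\ell/h$. Then $\E[f(w)]<\infty$, and we fix $\theta\in(0,1)$ with $\theta\,\E[f(w)]<\eps\delta$.

\emph{Step 2: completion.} It suffices to consider a sequence $\mu^{(m)}=L_m\hP$ that satisfies \eqref{eq:cond} and $|\mu^{(m)}|\to0$, and to complete $\mu^{(m)}$ for all large $m$. Let $G_m$ be the function \eqref{eq:G} for $\mu^{(m)}$, and set
\[
a^{(m)}_i=\ell-\mu^{(m)}_i-(1-\theta)(G_m\hP)_i.
\]
These functions have a common integral, and
\begin{equation}\label{eq:slack}
\ell\ge a_i^{(m)}\ge\theta\big(\ell-\mu^{(m)}_i\big)\ge\theta\omega\ell.
\end{equation}
The difference $e^{(m)}=a^{(m)}-\theta\ell$ satisfies $|e^{(m)}|\le\ell$, and it tends to zero in $L^1$ because $\E[1-G_m]\to0$. Use the first bound in \eqref{eq:T} outside a large interval and the second bound inside it. This gives
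\begin{equation}\label{eq:small}
\max_j\sup_x\frac{(T|e^{(m)}|)_j(x)}{\omega(x)\ell(x)}\to0.
\end{equation}
By \eqref{eq:slack}, it follows that $Ta^{(m)}\le(\theta/4+o(1))\omega\ell\le a^{(m)}$ for large $m$. The solution $b^{(m)}$ from Step~1 satisfies
\[
b^{(m)}-\theta b^\ell=e^{(m)}+\sum_{k\ge1}(-T)^ke^{(m)},
\]
which tends to zero in $L^1$ by \eqref{eq:small}. So the constants $c$ stay bounded away from zero, and $p_{a^{(m)}}\to\theta p_\ell$ in $L^1(\R^d)$. Define
\[
u_m=(1-\theta)G_m+p_{a^{(m)}}/h,\qquad P_m=(L_m+u_m)\hP.
\]
Then $P_m\in\Pi$ and $P_m\ge\mu^{(m)}$.

\emph{Step 3: the divergence.} We have $L_m\to0$ and $u_m\to1-\theta+\theta w$ in $\hP$-probability. By \eqref{eq:W}, $u_m\le1+CW$ for a constant $C$. Convexity gives
\[
\Delta_m:=f(L_m+u_m)-(1-\eps)f_+\Big(\frac{L_m}{1-\eps}\Big)\le f(0)+\eps f_+\Big(\frac{1+CW}{\eps}\Big).
\]
The right-hand side is integrable, and $\Delta_m\to f(1-\theta+\theta w)\le\theta f(w)$ in probability. The reverse Fatou lemma yields
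\[
\limsup_{m\to\infty}D_f(P_m\Vert\hP)\le(1-\eps)\delta+\theta\,\E[f(w)]<\delta.\qedhere
\]
\end{proof}

For a Borel set $A$, define
\begin{align*}
V(A)&=\sup\big\{\E[L]:\ L\ge0,\ L=0\text{ off }A,\ (L\hP)_i\le\ell\text{ for all }i,\ \E[f_+(L)]\le\delta\big\},\\
\mathcal K(A)&=\inf_{B_1,\dots,B_d}\Big\{\sum_{i=1}^d\Lambda(B_i)+\Psi\Big(\hP\big(A\cap\{Z_i\notin B_i\text{ for all }i\}\big)\Big)\Big\},
\end{align*}
where the infimum runs over Borel subsets of $\R$. Both quantities depend on the reference only through its restriction to $A$.

\begin{theorem}\label{thm:all}
Under Assumptions~\ref{a:f} and~\ref{a:h}, for every $\eps\in(0,1/2]$ there exists $v_0>0$ such that all Borel sets $A\subseteq\R^d$ satisfy
\[
(1-\eps)\min\{V(A),v_0\}\le P_f^*(A)\le V(A)\le\mathcal K(A)\le(d+1)V(A).
\]
In particular, $P_f^*(A)=(1+o(1))V(A)$ as $P_f^*(A)\to0$, uniformly in $A$.
\end{theorem}

\begin{proof}
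If $L$ is feasible for $V(A)$, then so is $cL$ for $c\in[0,1]$. Scale $L$ down to mass at most $v_0$ and apply Lemma~\ref{lem:complete} to $(1-\eps)L\hP$. This proves the first inequality. For the second, take $L=\one_A\,dP/d\hP$.

For sets $B_1,\dots,B_d$, write $A'=A\cap\{Z_i\notin B_i\text{ for all }i\}$ and $p=\hP(A')$. A feasible $\mu=L\hP$ satisfies $|\mu|\le\sum_i\Lambda(B_i)+\mu(A')$. If $p>0$, Jensen's inequality gives $pf_+(\mu(A')/p)\le\delta$. Hence $\mu(A')\le\Psi(p)$, which proves the third inequality.

For the last one we adapt the classical bound on hypergraph covers by maximal matchings. Let $v>V(A)$ and choose $b>1$ with $f(b)/b=\delta/v$. By weak compactness in $L^2(\hP)$, there is a measure $\mu=L\hP$ of largest mass subject to $0\le L\le b\one_A$ and $\mu_i\le\ell$ for all $i$. Since $f_+(y)\le yf(b)/b$ on $[0,b]$, we have $|\mu|<v$. Otherwise $vL/|\mu|$ would be feasible for $V(A)$, with mass $v$.

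Take $B_i=\{\mu_i=\ell\}$, so that $\Lambda(B_i)\le|\mu|<v$. We claim that $L=b$ almost surely on $A'$. If not, then for some $\eta>0$ the set
\[
\{z\in A:\ L(z)\le b-\eta,\ \mu_i(z_i)\le(1-\eta)\ell(z_i)\text{ for all }i\}
\]
has positive probability, and adding $\eta$ to $L$ on this set contradicts maximality. Therefore $\hP(A')\le v/b$. As $\Psi(v/b)=v$, we conclude that $\mathcal K(A)\le(d+1)v$.
\end{proof}

The choice $B_i=\emptyset$ recovers the univariate expression of \citet[Proposition~3.3]{BAE}. Thus, up to a constant, that bound and the marginal probabilities are the only restrictions on the probability of a rare event.

\begin{example}\label{ex:orthant}
Let $\hP$ be the independence copula and $A=\{Y_i>t\text{ for all }i\in I\}$. A constant $L$ on $A$ attains the smaller of the two upper bounds $1/t$ and $\Psi(\hP(A))$. Hence
\[
P_f^*(A)\sim\min\{t^{-1},\Psi(t^{-|I|})\},\qquad t\to\infty.
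\]
For a pair of risks and a Hellinger ball, $tP_f^*(A)$ tends to $1$ if $\alpha<2$, to $0$ if $\alpha>2$, and to $\min\{1,\sqrt\delta\}$ in the $\chi^2$ case $\alpha=2$.
\end{example}

On the logarithmic scale, the theorem gives a robust gauge function.

\begin{proposition}\label{prop:gauge}
Suppose that $\hP$ has gauge function $g$, and put $g^*(z)=\max\{\gamma g(z),\|z\|\}$. For every Borel set $B\subseteq\R^d$,
\[
-\inf_{B^\circ}g^*\le\liminf_{\tau\to\infty}\frac{\log P_f^*(\tau B)}{\tau}\le\limsup_{\tau\to\infty}\frac{\log P_f^*(\tau B)}{\tau}\le-\inf_{\overline B}g^*.
\]
\end{proposition}

\begin{proof}
Let $0<c<\inf_{\overline B}g^*$ and take $B_i=\{|x|>c\tau\}$ in $\mathcal K(\tau B)$. On $B\cap[-c,c]^d$ we have $\gamma g>c$. So the uncovered set is empty if $\gamma=0$, and otherwise its probability is at most $e^{-(c/\gamma+o(1))\tau}$. Thus $\mathcal K(\tau B)\le e^{-(c+o(1))\tau}$.

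Conversely, let $z\in B^\circ$ and $c>g^*(z)$, and choose $q>\alpha$ with $(q-1)g(z)<qc$. Let $L\hP$ spread mass $e^{-c\tau}$ uniformly over the unit cube centered at $\tau z$. For large $\tau$ this cube lies in $\tau B$, and the marginal densities are below $\ell$ because $c>\|z\|$. Also,
\[
\E[L^q]=\exp\big\{-\tau\big(qc-(q-1)g(z)+o(1)\big)\big\}\to0.
\]
Hence $V(\tau B)\ge e^{-c\tau}$ for large $\tau$, and Theorem~\ref{thm:all} applies.
\end{proof}

\subsection{Robust tail dependence}

Let $\mathcal T_f(\delta)\subseteq\cN$ be the set of all limits of $t_nP_n(Y/t_n\in\cdot)$ with $P_n\in\mathcal C_f(\delta)$ and $t_n\to\infty$. When the tail orders exist and are finite, put
\[
\cI_f=\{I:\gamma\kappa_I<1\},\qquad\overline{\cI}_f=\{I:\gamma\kappa_I\le1\}.
\]
Both families are closed under taking nonempty subsets. They contain all singletons, since $\kappa_{\{i\}}\le1$ by Lemma~\ref{lem:cubes}. We call $\alpha$ \emph{critical} if the two families differ. There are only finitely many critical values.

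\begin{theorem}\label{thm:faces}
Let Assumptions~\ref{a:f} and~\ref{a:h} hold, and suppose that all tail orders exist and are finite. Then
\[
\cN(\cI_f)\subseteq\mathcal T_f(\delta)\subseteq\cN(\overline{\cI}_f).
\]
For each $\nu\in\cN(\cI_f)$ there are $P_t\in\mathcal C_f(\delta)$ with $tP_t(Y/t\in\cdot)\to\nu$ as $t\to\infty$. If $\nu$ is an exponent measure, then $P_t$ can be chosen independently of $t$.

In particular, if $\alpha$ is not critical, then $\mathcal T_f(\delta)=\cN(\cI_f)$ for every $\delta>0$, and an exponent measure arises from a member of $\mathcal C_f(\delta)$ if and only if it lies in $\cN(\cI_f)$.
\end{theorem}

\begin{proof}
\emph{Step 1: excluded groups.} Let $\gamma\kappa_I>1$, fix $M>0$, and put $A_n=\{Z_i>n-M\text{ for all }i\in I\}$. Take $B_j=\{|x|>n+k_n\}$ for all $j$. For large $n$, each uncovered point of $A_n$ is within distance $k_n$ of the set $\{z_i=n\text{ for }i\in I,\ \|z\|\le n\}$. By \eqref{eq:shift}, $H\ge(\kappa_I-o(1))n$ on the uncovered set, whose volume is polynomial in $n$. Theorem~\ref{thm:all} gives
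\[
P_f^*(A_n)\le de^{-n-k_n}+e^{-(\gamma\kappa_I-o(1))n}=o(e^{-n}).
\]
Consequently,
\begin{equation}\label{eq:excl}
P_f^*(Y_i>rt\text{ for all }i\in I)=o(1/t),\qquad r>0.
\end{equation}
So every element of $\mathcal T_f(\delta)$ vanishes on $E_I$, which proves the second inclusion.

\emph{Step 2: approximating a tail measure.} Let $\nu\in\cN(\cI_f)$, and take $\omega$ and $v_0$ from Lemma~\ref{lem:complete} with $\eps=1/2$. We construct a measure $\mu^\nu$ that resembles $\nu$ at all high levels. Partition $[1,\infty)$ into cells by dividing each interval $[m,m+1)$, $m\in\mathbb N$, into $m$ equal parts. Let $z^{I,n}$ be a minimizer in the definition of $\kappa_I$ at level $n$.

For $y\in E$, put $\zeta_i=\log(y_i/2)\in[-\infty,\infty)$ and $n=n(y)=\lfloor\max_i\zeta_i\rfloor$. We consider only $n\ge n_0$, with $n_0$ to be chosen large. Let $I=I(y)=\{i:\zeta_i\ge n-k_n\}$. This set belongs to $\cI_f$ for $\nu$-almost every $y$. Let $\mathsf K(y,\cdot)$ be the product distribution on $\R^d$ with the following coordinates.
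\begin{enumerate}[(i)]
\item For $i\in I$, $Z_i$ has the law $\Lambda$ conditioned on the cell that contains $\zeta_i$.
\item For $j\notin I$, $Z_j$ is uniform on a unit interval that depends only on $(j,I,n)$, is contained in $[-n+k_n,n-k_n]$, and lies within distance $k_n+1$ of $z^{I,n}_j$.
\end{enumerate}
Under $\mathsf K(y,\cdot)$ we have, almost surely,
\begin{equation}\label{eq:close}
\|Z-z^{I,n}\|\le2k_n,\qquad\|Y-y\|\le\max\{e^{2/n}-1,e^{-k_n}\}\,\|y\|.
\end{equation}
Put $\eta_n=\sup_{x\ge n/2}\omega(x)+d\exp(-k_{\lfloor n/2\rfloor})$, which tends to zero, and define
\[
\mu^\nu=\int_{\{n(y)\ge n_0\}}(1-\eta_{n(y)})\,\mathsf K(y,\cdot)\,\nu(dy).
\]

\emph{Step 3: margins and divergence.} Fix $x\in\R$ and let $r=\max\{n_0,\lfloor|x|\rfloor\}$. Coordinates of type (ii) contribute to $\mu^\nu_i(x)$ only if $n(y)\ge|x|+k_r$. Their total contribution is therefore at most
\[
\nu\big(\max\nolimits_j\zeta_j\ge|x|+k_r\big)\le de^{-k_r}\ell(x),
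\]
which is below $\ell(x)/2$ for large $n_0$. Coordinates of type (i) contribute only if $x\ge n(y)-k_{n(y)}\ge n(y)/2$, and then $\eta_{n(y)}\ge\omega(x)+de^{-k_r}$. For each cell $\Delta$ we have $\nu(\zeta_i\in\Delta)=\Lambda(\Delta)$. So their total contribution, if nonzero, is at most $(1-\omega(x)-de^{-k_r})\ell(x)$. In both cases, $\mu_i^\nu(x)\le(1-\omega(x))\ell(x)$.

Choose $q>\alpha$ with $(q-1)\kappa_I<q$ for all $I\in\cI_f$. Let $L_{n,I}\hP$ be the part of $\mu^\nu$ that comes from $\{n(y)=n,\ I(y)=I\}$. Its mass is at most $de^{-n}$, and its Lebesgue density is at most $de^{-n}(en)^d$. On its support, $H\le(\kappa_I+o(1))n$ by \eqref{eq:shift} and \eqref{eq:close}. Hence
\[
\E[L_{n,I}^q]\le\exp\big\{-n\big(q-(q-1)\kappa_I+o(1)\big)\big\},
\]
uniformly in $\nu$. By Minkowski's inequality, the $L^q(\hP)$ norm of $d\mu^\nu/d\hP$ tends to zero as $n_0\to\infty$, uniformly in $\nu$. We can therefore fix one $n_0$ for which Lemma~\ref{lem:complete} applies to every $\mu^\nu$. It yields $P^\nu\in\mathcal C_f(\delta)$ with $P^\nu\ge\mu^\nu$.

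\emph{Step 4: convergence.} Put $P_t=P^{\nu^t}$. If $\nu$ is an exponent measure, this does not depend on $t$. For a continuous $\phi\ge0$ with compact support in $E$,
\[
t\,\mathbb E_{P_t}[\phi(Y/t)]\ge\int_{\{n(ty)\ge n_0\}}(1-\eta_{n(ty)})\,\mathbb E_{\mathsf K(ty,\cdot)}[\phi(Y/t)]\,\nu(dy).
\]
By \eqref{eq:close} and Fatou's lemma, the lower limit of the right-hand side is at least $\int\phi\,d\nu$. Thus every limit point of $tP_t(Y/t\in\cdot)$ dominates $\nu$. It also lies in $\cN$, so it equals $\nu$.
\end{proof}

If $\alpha$ is not critical, the portmanteau theorem now gives, for every Borel set $B\subseteq E$ bounded away from the origin,
\begin{equation}\label{eq:port}
\sup_{\nu\in\cN(\cI_f)}\nu(B^\circ)\le\liminf_{t\to\infty}tP_f^*(Y\in tB)\le\limsup_{t\to\infty}tP_f^*(Y\in tB)\le\sup_{\nu\in\cN(\cI_f)}\nu(\overline B),
\end{equation}
where the interior and the closure are taken in $E$.

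\begin{example}\label{ex:faces}
Theorem~\ref{thm:faces} has the following consequences, however small the radius is.
\begin{enumerate}[(i)]
\item A Kullback--Leibler ball has $\gamma=0$ and so admits every exponent measure. The same holds for a ball of any order $\alpha$ around a Student copula.
\item Let the reference be Gaussian with all correlations equal to $\rho\in[0,1)$. If $\rho\ge\gamma$, all $d$ risks can be extreme together. Otherwise $\cI_f$ consists of the groups with
\begin{equation}\label{eq:J}
|I|<\frac{1-\rho}{\gamma-\rho}.
\end{equation}
Every member of the ball is asymptotically independent if $\alpha>2/(1-\rho)$, and some members are not if $\alpha<2/(1-\rho)$.
\item Knowing the margin of a third risk can rule out tail dependence between two others. For a Gaussian reference with $\rho_{12}=0$ and $\rho_{13}=\rho_{23}=0.7$, one finds $\kappa_{\{1,2\}}=10$. So the first two risks remain asymptotically independent for all $\alpha>10/9$. For the pair on its own, the threshold is $2$.
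\end{enumerate}
\end{example}

At a critical order the radius can enter the limit, as in Example~\ref{ex:orthant}. We identify $\mathcal T_f(\delta)$ at critical orders only for the independent reference. The proof is in Appendix~\ref{app:crit}.

\begin{proposition}\label{prop:crit}
Let $\hP$ be the independence copula and $f(y)\sim cy^\alpha$ as $y\to\infty$, where $c>0$ and $\alpha=J/(J-1)$ for some $J\in\{2,\dots,d\}$. Let $\pi_I$ be the measure $\prod_{i\in I}y_i^{-2}dy_i$ on $E_I$. Then $\mathcal T_f(\delta)$ consists of those $\nu\in\cN(\{I:|I|\le J\})$ whose restrictions to the faces with $|I|=J$ have $\pi_I$-densities $\lambda_I$ satisfying
\begin{equation}\label{eq:crit}
c\sum_{|I|=J}\int\lambda_I^\alpha\,d\pi_I\le\delta.
\end{equation}
\end{proposition}

\subsection{Robust tail bounds for sums}

We apply the classification to the aggregate loss $S=X_1+\dots+X_d$. For an integer $J\ge1$ and $\beta>0$, let
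\[
c_J(\beta)=\inf_{0<a<1/J}\ \frac1{1-Ja}\int_a^{1-(J-1)a}y^{-\beta}\,dy.
\]
In particular, $c_1(\beta)=1$ and $c_2(\beta)=2^\beta$.

\begin{proposition}\label{prop:sum}
Let the assumptions of Theorem~\ref{thm:faces} hold, and let $\alpha$ be non-critical. Suppose that all risks have the same tail $\overline F\in\mathcal R_{-\beta}$, with $\beta>0$. Then
\[
\lim_{x\to\infty}\frac{P_f^*(S>x)}{\overline F(x)}=M:=\sup_{\nu\in\cN(\cI_f)}\nu\Big(\sum_iy_i^{1/\beta}\ge1\Big).
\]
If $\cI_f=\{I:|I|\le J\}$ for some $J\le d$, then $M=d\,c_J(\beta)$.
\end{proposition}

\begin{proof}
We have $X_i=U(Y_i)$ for a nondecreasing function $U\ge0$ with $U(y)=F^\leftarrow(1-1/y)$ for $y\ge2$. With $t=1/\overline F(x)$, regular variation and monotonicity give $U(ty)/x\to y^{1/\beta}$, uniformly for bounded $y$. Let $B_c=\{y\in E:\sum_iy_i^{1/\beta}\ge c\}$. For $\eta\in(0,1)$ and large $x$, it follows that
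\[
\{Y\in tB_{1+\eta}\}\subseteq\{S>x\}\subseteq\{Y\in tB_{1-\eta}\}.
\]
The set $\cN(\cI_f)$ is invariant under $\nu\mapsto\nu^t$, so the supremum of $\nu(B_c)$ over it equals $c^{-\beta}M$. Apply \eqref{eq:port}, note that $B_{1+2\eta}\subseteq B_{1+\eta}^\circ$, and let $\eta\to0$. The value of $M$ is computed in Appendix~\ref{app:sum}.
\end{proof}

For $J=1$ this is the single big jump formula $d\,\overline F(x)$. For $J=d$ it is the sharp bound under unrestricted dependence \citep{WPY,PR}.

The margins may also be ambiguous. The next result lets each of them range over a Wasserstein ball for the cost $|y^s-z^s|$, as in \cite{BAE}, while the copula ranges over the divergence ball.

\begin{proposition}\label{prop:both}
Let the assumptions of Theorem~\ref{thm:faces} hold, and let $\alpha$ be non-critical. Let $s>1$ and $\delta_1,\dots,\delta_d>0$, and let $\hat F_1,\dots,\hat F_d$ be distributions on $[0,\infty)$ with finite moments of order $s$. Then, as $x\to\infty$,
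\[
\sup\big\{P(S>x):\ P\in\mathcal C_f(\delta),\ \WD(F_i,\hat F_i)\le\delta_i\text{ for all }i\big\}\sim\Gamma x^{-s},
\]
where
\[
\Gamma=\min\Big\{\sum_{i=1}^d\delta_ia_i^{1-s}:\ a\in(0,\infty)^d,\ \sum_{i\in I}a_i\le1\text{ for all }I\in\cI_f\Big\}.
\]
If $\cI_f=\{I:|I|\le J\}$ for some $J\le d$ and all $\delta_i$ equal $\delta_0$, then $\Gamma=dJ^{s-1}\delta_0$.
\end{proposition}

\begin{proof}
A minimizer $a$ exists, since the constraints force $a_i\le1$ and the objective diverges as $a_i\to0$. Fix $\eta\in(0,1/d)$.

For the upper bound, note that the moments of order $s$ are bounded over the Wasserstein balls. By Markov's inequality there is an $r>0$ such that, for large $x$ and all admissible margins, $X_i>\eta x$ implies $Y_i>rx^s$. Let $I=\{i:X_i>\eta x\}$. By \eqref{eq:excl}, the event $I\notin\cI_f\cup\{\emptyset\}$ has probability $o(x^{-s})$, uniformly over all admissible models. Outside this event, $S>x$ and H\"older's inequality imply
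\[
(1-d\eta)^sx^s\le\Big(\sum_{i\in I}X_i\Big)^s\le\sum_{i=1}^da_i^{1-s}X_i^s\one_{\{X_i>\eta x\}}.
\]
Couple $X_i$ optimally with $\hat X_i\sim\hat F_i$. Then, again uniformly,
\[
\mathbb E[X_i^s\one_{\{X_i>\eta x\}}]\le\delta_i+\mathbb E[\hat X_i^s\one_{\{X_i>\eta x\}}]=\delta_i+o(1).
\]
Hence $x^sP(S>x)\le(1-d\eta)^{-s}\Gamma+o(1)$.

For the lower bound, put $q_i=\delta_ia_i^{-s}$. The Karush--Kuhn--Tucker conditions provide weights $w_I\ge0$, $I\in\cI_f$, such that $\sum_{I\ni i}w_I=q_i$, and $\sum_{i\in I}a_i=1$ whenever $w_I>0$. It follows that $\sum_Iw_I=\sum_ia_iq_i=\Gamma$. Place mass $w_I$ on $E_I$, with independent coordinates of density $q_i^{-1}y^{-2}$ on $(1/q_i,\infty)$, and fill the remaining margins on the axes. This defines $\nu\in\cN(\cI_f)$. It gives mass at least $\Gamma$ to the open set
\[
B=\bigcup_{I:\,w_I>0}\{y_i>1/q_i\text{ for all }i\in I\}.
\]
Let $x'=(1+\eta)x$ and $t=(1+\eta)(x')^s$. Let $F_i$ be the mixture of $\hat F_i$ and a point mass at $a_ix'$, with weight $q_i/t$ on the latter. Then $\WD(F_i,\hat F_i)\le\delta_i/(1+\eta)+o(1)$, so $F_i$ is admissible for large $x$. Since $Y_i>t/q_i$ implies $X_i\ge a_ix'$, we have $S>x$ on $\{Y\in tB\}$. By \eqref{eq:port}, the supremum is at least $(\Gamma+o(1))/t$. Let $\eta\to0$ in both bounds.

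In the symmetric case, convexity shows that $a_i=1/J$ is optimal.
\end{proof}

\section{Numerical examples}\label{sec:num}

For the Danish fire insurance claims, \cite{BAE} estimate a tail index close to $2$ and work with $\alpha=2.86$ and $s=1.5$. We use these values to illustrate the limits for $d=10$ risks with $\beta=2$ and a Gaussian reference with common correlation $\rho$. The largest possible group size $J$ follows from Example~\ref{ex:faces}(ii). For $\beta=2$, the function minimized in $c_J(\beta)$ is $1/\{a(1-(J-1)a)\}$, so $c_J(2)=4(J-1)$ for $J\ge2$. Table~\ref{tab} lists the resulting constants.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|c|c|}
\hline
Correlation $\rho$ & $0$ & $0.4$ & $0.5$ & $0.55$ & $0.7$\\ \hline\hline
Largest group size $J$ & $1$ & $2$ & $3$ & $4$ & $10$\\ \hline
Fixed margins: bound divided by $d\,\overline F(x)$ & $1$ & $4$ & $8$ & $12$ & $36$\\ \hline
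Wasserstein margins: bound divided by $d\,\delta_0x^{-s}$ & $1$ & $1.41$ & $1.73$ & $2$ & $3.16$\\ \hline
\end{tabular}
\caption{Limiting worst-case tail of a sum of ten risks when the copula lies in a Hellinger ball of order $2.86$.}\label{tab}
\end{table}

With fixed margins, the Gaussian reference itself has limiting ratio $1$ in every column, because it is asymptotically independent. A Kullback--Leibler ball around it has ratio $36$ in every column, and so does the Wasserstein ball of Proposition~\ref{prop:W}. Of these four assessments, only the Hellinger bound responds to the correlation.

The order $\alpha$ thus has a direct interpretation. By \eqref{eq:J}, it can be chosen by deciding how many simultaneous large claims the analysis should guard against. The entries of the table are limits, and we do not quantify the speed of convergence. Example~\ref{ex:orthant} indicates that it can be slow when the radius is small or $\alpha$ is close to a critical value.

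\begin{appendices}

\section{Proof of Proposition~\ref{prop:crit}}\label{app:crit}

Here $\gamma=1/J$ and $\kappa_I=|I|$. By Theorem~\ref{thm:faces}, we need only consider $\nu\in\cN(\{I:|I|\le J\})$.

Divide $[0,m]$ into the interval $[0,2^{-m}]$ and half-open intervals of length $2^{-m}$. A cell $C$ is a product of $d$ such intervals that does not contain the origin. Let $I(C)$ be the set of coordinates $i$ whose side $C_i$ is not $[0,2^{-m}]$, and let $\pi(C)=\prod_{i\in I(C)}\int_{C_i}y^{-2}dy$. Cells are continuity sets for every element of $\cN$, and
\[
\hP(Y\in tC)\sim t^{-|I(C)|}\pi(C).
\]
If $|I(C)|>J$, then $\nu(C)=0$. If $|I(C)|=J$, then $\nu(C)=\nu(C\cap E_{I(C)})$. Put
\[
S_m(\nu)=c\sum_{|I(C)|=J}\nu(C)^\alpha\pi(C)^{1-\alpha}.
\]
Densities satisfying \eqref{eq:crit} exist if and only if $S_m(\nu)\le\delta$ for all $m$. One direction is Jensen's inequality. The other is the convergence theorem for $L^\alpha$-bounded martingales, applied on dyadic boxes that exhaust the faces.

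Suppose that $t_nP_n(Y/t_n\in\cdot)\to\nu$ with $P_n\in\mathcal C_f(\delta)$. By Jensen's inequality,
\[
\delta\ge\sum_{|I(C)|=J}\hP(Y\in t_nC)\,f\Big(\frac{P_n(Y\in t_nC)}{\hP(Y\in t_nC)}\Big).
\]
Since $(J-1)\alpha=J$, the right-hand side tends to $S_m(\nu)$. This proves necessity.

Conversely, suppose that \eqref{eq:crit} holds. For $m\ge2$ and $\eps=1/m$, put
\[
L_t\hP=(1-\eps)^2\,t^{-1}\sum_C\nu(C)\,\hP(\,\cdot\mid Y\in tC).
\]
By independence, for large $t$ the $i$th marginal density of this measure is at most $(1-\eps)^2\ell$ on $\{Y_i>t2^{-m}\}$, and it is $O(1/t)\ell$ elsewhere. A cell with $|I(C)|=j<J$ contributes $O(t^{(j-1)\alpha-j})=o(1)$ to $\E[f_+(L_t/(1-\eps))]$. So this expectation tends to $(1-\eps)^\alpha S_m(\nu)<\delta$. For large $t$, Lemma~\ref{lem:complete} gives $P_t\in\mathcal C_f(\delta)$ with $P_t\ge L_t\hP$.

Now let $m=m(t)\to\infty$ slowly enough for this construction to apply. The cells shrink and exhaust $E$, so every limit point of $tP_t(Y/t\in\cdot)$ dominates $\nu$. It lies in $\cN$ and therefore equals $\nu$. \qed

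\section{Technical result to complete the proof of Proposition~\ref{prop:sum}}\label{app:sum}

We use the dual functions of \cite{EP}, and the extremal coupling known from unrestricted dependence \citep{WW,WPY}. In the coordinates $x_i=y_i^{1/\beta}$, each margin on $(0,\infty)$ is $\varrho(dx)=\beta x^{-\beta-1}dx$. For $0<a<1/J$, put
\[
b=1-(J-1)a,\qquad D(a)=\frac1{b-a}\int_a^bx^{-\beta}dx,
\]
so that $c_J(\beta)=\inf_aD(a)$.

\emph{Upper bound.} Let $\phi(x)=\min\{1,(x-a)_+/(1-Ja)\}$. If at most $J$ coordinates are positive and $\sum_ix_i\ge1$, then $\sum_i\phi(x_i)\ge1$. Since $\int\phi\,d\varrho=D(a)$, we get $M\le d\,c_J(\beta)$.

\emph{Lower bound.} It suffices to construct a measure of mass $m=Jc_J(\beta)$ on $\{x\in(0,\infty)^J:\sum_ix_i\ge1\}$ whose margins are at most $\varrho$. Indeed, place a copy with weight $1/\binom{d-1}{J-1}$ on each face of size $J$, and fill the remaining margins on the axes. The resulting element of $\cN(\cI_f)$ shows that $M\ge dm/J$. For $J=1$, the restriction of $\varrho$ to $[1,\infty)$ is such a measure.

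Let $J\ge3$. As $a\downarrow0$, we have $D\to\infty$ if $\beta\ge1$, and $D'\to-\infty$ if $\beta<1$. As $a\uparrow1/J$,
\[
D(a)=\Big(\frac1J+\frac{J-2}{2J}(b-a)\Big)^{-\beta}+O\big((b-a)^2\big),
\]
which approaches $J^\beta$ from below. Hence $D$ has an interior minimizer $a$. The equation $D'(a)=0$ reads $m=a^{-\beta}+(J-1)b^{-\beta}$. It implies
\[
\int_a^b(x-a)\,\varrho(dx)=(b-a)\big(D(a)-b^{-\beta}\big)=\frac{b-a}{J}\,\varrho([a,b]).
\]
So the normalized restriction of $\varrho$ to $[a,b]$ has mean $a+(b-a)/J=1/J$.

\cite{WW} prove that a distribution with a monotone density on $[a,b]$ and mean in $[a+(b-a)/J,\ b-(b-a)/J]$ is the common law of $J$ random variables with constant sum. We thus obtain a measure on $\{\sum_ix_i=1\}$ all of whose margins equal the restriction of $\varrho$ to $[a,b]$.

For each $i\le J$, add the image of Lebesgue measure on $u\in(0,b^{-\beta})$ under the map
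\[
x_i=u^{-1/\beta},\qquad x_j=\big(m-(J-1)u\big)^{-1/\beta}\quad(j\ne i).
\]
Each margin is now the restriction of $\varrho$ to $(m^{-1/\beta},\infty)$, so the total mass is $m$. On the added parts, the sum of the coordinates is the convex function
\[
\Phi(u)=u^{-1/\beta}+(J-1)\big(m-(J-1)u\big)^{-1/\beta}.
\]
It satisfies $\Phi(b^{-\beta})=1$, and a change of variables gives
\[
\int_{b^{-\beta}}^{m/J}\Phi(u)\,du=\int_a^bx\,\varrho(dx)=\frac mJ-b^{-\beta}>0.
\]
Thus $\Phi\le1$ at some point to the right of $b^{-\beta}$. By convexity, $\Phi\ge1$ on $(0,b^{-\beta})$, as required.

For $J=2$, take $a=b=1/2$ and $m=2^{1+\beta}$, and use only the added parts. In this case $\Phi(u)\ge2(m/2)^{-1/\beta}=1$ by convexity. \qed

\end{appendices}
\end{document}
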